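# Voting rules whose roll call power is prior-free at every stage

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a simple game, the probability of being pivotal in a uniformly ordered roll call is the same for all exchangeable vote distributions. This remains true after any number of votes have been cast. We determine all deterministic voting rules with a finite ballot set that share this property at every stage, without assuming monotonicity, neutrality, or unanimity. They form three families. The first has the pivots of a simple game. In the second, the tally of the non-null voters alone determines whether the outcome is settled. In the third, a chair chooses among three or more options unless all other non-null voters agree on one. We also characterize the vote distributions that yield the prior-free pivot probabilities for all of these rules.

**Keywords:** Shapley-Shubik index; roll call model; exchangeability; abstention; social choice

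**JEL codes:** C71; D71; D72

## 1 Introduction

The index of Shapley and Shubik (1954) measures voting power by a roll call. Players are asked for their votes in random order, and the one whose vote settles the outcome is *pivotal*. Such a measure would seem to require a model of how people vote, but for simple games it hardly does. Mann and Shapley (1964) noted, and Felsenthal and Machover (1996) proved, that independent votes with any common bias yield the Shapley value. Hu (2006) extended this to exchangeable votes. Kurz and Napel (2018) showed that no other distribution does so for all simple games. Whatever remains of a simple game after some votes is again a simple game or already settled, so the choice of an exchangeable prior is irrelevant at every stage of the roll call.

These results fix the class of rules and vary the distribution. But committees also allow abstentions, assign grades, and rank candidates. Felsenthal and Machover (1997) and Freixas (2005) extended the roll call index to several levels of approval by taking all ballots to be equally likely (see also Friedman and Parker 2018). Now the prior matters. Suppose a motion passes iff player 1 votes "yes" and player 2 does not vote "no". If each abstains with probability $t$, player 1 is pivotal with probability $(1+t)/2$. Kurz (2016, sec. 4) discusses such failures, including one for a non-monotonic yes/no rule. Kurz, Moyouwou, and Touyem (2019, sec. 2.3) regard the irrelevance of the prior as an artifact of having two levels of approval. To our knowledge, the rules for which it is irrelevant have not been determined.

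We determine them for arbitrary finite ballot sets and arbitrary outcomes. Call a rule *prior-free* if, at every stage of the roll call, the pivot probabilities of the remaining players are the same for all exchangeable distributions of their ballots. Our main theorem says that a rule is prior-free *if and only if* it is of one of three kinds:

1. It is *dichotomous*: ballots can be sorted into "yes" and "no" so that the pivot is always that of a fixed simple game.
2. It is *egalitarian*: whether the outcome is settled depends only on the tally of the non-null players' ballots. These players then have equal power.
3. It is a *chair rule*: a chair picks one of at least three options and is overruled only if the other non-null players, at least three in number, all pick the same option.

Two consequences illustrate how restrictive this is. A monotonic game with abstention is prior-free only if abstention always counts as "no", always counts as "yes", or the non-null players are treated anonymously. Among neutral and unanimous social choice functions with at least three alternatives, only chair rules are prior-free and give non-null players unequal power.

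A second theorem identifies the distributions that produce the prior-free pivot probabilities on the whole class. With three or more ballots, they need not be exchangeable.

## 2 Preliminaries

Let $N=\{1,\dots,n\}$ be the set of players. A *simple game* is a monotonic map $u\colon 2^N\to\{0,1\}$ with $u(\varnothing)=0$ and $u(N)=1$. Player $i$ is a *passer* if $u(\{i\})=1$ and a *vetoer* if $u(N\setminus\{i\})=0$. The dual game is $u^*(S)=1-u(N\setminus S)$, and $u/l$ denotes the game $S\mapsto u(S\cup\{l\})$ on $N\setminus\{l\}$. On any player set, AND and OR are the games that require all players or one player, respectively. In the game $j\vee\mathrm{AND}$, a coalition wins iff it contains $j$ or all other players.

The *Shapley value* $\varphi_i(v)$ of a set function $v$ is $i$'s expected marginal contribution in a uniformly random order (Shapley 1953). We use the standard facts that $\varphi(u^*)=\varphi(u)$ and

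$$
\varphi_i(v)-\varphi_k(v)=\sum_{S\subseteq N\setminus\{i,k\}}\frac{|S|!\,(n-2-|S|)!}{(n-1)!}\,\big[v(S\cup\{i\})-v(S\cup\{k\})\big]. \tag{1}
$$

In particular, all passers of a simple game have the same value, and it exceeds that of every other player.

Fix a finite set $X$ of at least two *ballots*, and write $\overline Y=X\setminus Y$. A *rule* is any map $f\colon X^N\to A$ into a set of outcomes. A player is *null* if $f$ does not depend on that player's ballot. A *stage* assigns ballots to some players, possibly none, and leaves the others *open*. It induces a *subrule* on the open players, written $f[i{:}a]$, $f[i{:}a,k{:}b]$, and so on. The ballots cast *decide* $f$ if this subrule is constant.

A subrule with one assigned ballot is a *facet*, one with two open players is a *slice*, and one with one open player is a *line*. A rule is constant iff all its lines are. Two rules are *equivalent*, $f\equiv g$, if the same stages decide them, that is, if they have the same constant lines. A *copy* of a rule is a rule equivalent to it after renaming players.

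In a roll call, the profile $x$ is drawn from a distribution $p$ on $X^N$. Independently, players are called in uniformly random order. Let $\varphi_i^p(f)$ be the probability that $f$ is undecided before $i$'s ballot and decided after it. Then

$$
\varphi^p(f)=\varphi(d_p),\qquad\text{where } d_p(S)=\Pr\nolimits_p(\text{the ballots of }S\text{ decide }f). \tag{2}
$$

If everybody casts $a$ with certainty, we write $v_a$ for $d_p$. This is a simple game unless $f$ is constant, and the corresponding game of $f[l{:}a]$ is $v_a/l$. Kurz, Moyouwou, and Touyem (2019) use a representation like (2), as well as unanimous priors, for ordered levels of approval.

A distribution is *exchangeable* if it is invariant under permutations of the players. Rule $f$ is *prior-free* if, for every subrule $g$ including $f$ itself, $\varphi^p(g)$ is the same for all exchangeable distributions $p$ of the open players' ballots. We then write $\varphi(g)$ for this vector.

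The three families are defined as follows.

*Dichotomous rules.* Let $u$ be a simple game or a constant, and let $\varnothing\ne Y\subsetneq X$. We write $(u,Y)$ for the rule $x\mapsto u(\{i:x_i\in Y\})$. A rule is *dichotomous* if it is equivalent to some $(u,Y)$, and *rich* otherwise. Subrules of $(u,Y)$ have the form $(u',Y)$, so a rule with a rich subrule is rich. We have $(u,Y)\equiv(u^*,\overline Y)$. If $u$ is not constant, then $v_a=u$ for $a\in Y$ and $v_a=u^*$ for $a\notin Y$.

*Egalitarian rules.* A *tally* is a multiset of ballots. A rule is *egalitarian* if whether a stage decides it depends only on the tally of the ballots cast by non-null players. It is *symmetric* if this depends only on the tally of all ballots cast. Subrules of symmetric rules are symmetric. A non-constant rule is symmetric iff it is egalitarian and has no null player. A dichotomous rule is symmetric iff one of its games $v_a$ is.

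*Chair rules.* Take a chair $j$, a set of at least three further players called *members*, and a partition of $X$ into at least three classes. Let $[c]$ be the class of ballot $c$. If all members vote in the same class, that class is the outcome. Otherwise the outcome is $[x_j]$. Any remaining players are null, and outcomes may be renamed injectively. For a chair rule $f$ without null players, inspection of the lines gives:

**(C1)** For a member $l$, we have $f[l{:}c]\equiv(j\vee\mathrm{AND},[c])$. This rule is not symmetric.

**(C2)** $f[j{:}c]$ is symmetric, and a single ballot $b$ decides it iff $b\in[c]$. A line of it is non-constant iff the other members all vote in one class different from $[c]$.

## 3 Results

**Proposition 1.** *A rule is prior-free if and only if, for each of its subrules, $\varphi(v_a)$ does not depend on $a\in X$.*

*Proof.* Unanimous priors are exchangeable, so the condition is necessary. For sufficiency, consider a non-constant rule $f$ whose facets are prior-free by induction. Let $p$ be exchangeable. Conditional on the first player $l$ casting $a$, the remaining ballots are exchangeable. Either $l$ is pivotal, or the others' pivot probabilities are $\varphi(f[l{:}a])$. So the conditional vector $\psi^l(a)$ of pivot probabilities does not depend on $p$. All players cast $a$ with the same probability $p_a$, and hence

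$$
\varphi^p(f)=\sum_{a\in X}p_a\cdot\frac1n\sum_{l\in N}\psi^l(a).
$$

A unanimous $p$ identifies the inner average as $\varphi(v_a)$, which is the same for all $a$. $\square$

By continuity, it would therefore suffice to consider independent and identically distributed ballots with full support in the definition of a prior-free rule.

**Proposition 2.** *Dichotomous rules, egalitarian rules, and chair rules are prior-free.*

*Proof.* By (C1) and (C2), the union of the three families is closed under taking subrules. So we only need to check that $\varphi(v_a)$ is independent of $a$ for their non-constant members. For $(u,Y)$ this follows from $\varphi(u)=\varphi(u^*)$. For an egalitarian rule, $\varphi(v_a)$ divides one unit equally among the non-null players. For a chair rule, every $v_a$ is the same apex game: a coalition wins iff it contains the chair and a member, or all members. $\square$

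With $m$ members, the chair's power is $(m-1)/(m+1)$. The next proposition recovers outcomes from pivots.

**Proposition 3.**

*(a) Let $f\equiv(u,Y)$ not be egalitarian. Then $u$ or $u^*$ has no vetoer. If $u$ has none, there is an outcome $o$ such that $f(x)=o$ iff $\{i:x_i\in Y\}$ wins in $u$. At all other profiles, $f$ depends only on the ballots of the passers.*

*(b) A rule that is equivalent to a chair rule is a chair rule.*

*Proof.* (a) Game $u$ has at least two non-null players, so it cannot have both a passer and a vetoer. Suppose it has no vetoer. Starting at a winning profile, change all ballots one by one to a fixed $a\in Y$, beginning with those outside $Y$. Each step follows a constant line, so all winning profiles have the same outcome $o$. Starting at a losing profile, change the ballots of all non-passers to a fixed $b\notin Y$, beginning with those in $Y$. Again each step follows a constant line, so only the passers' ballots matter.

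Since $f$ is not egalitarian, some non-passer $i$ turns a losing coalition $S$ into a winning one. Let exactly $S$ vote in $Y$, and give the passers arbitrary ballots outside $Y$. Player $i$'s line is non-constant. It takes only the value $o$ and the losing outcome for these ballots, so the two differ.

(b) Let $f\equiv g$ for a chair rule $g$, and let $K$ be a class. For a member $l$ and $c\in K$, part (a) and (C1) show that the profiles with $x_l=c$ and $g(x)=K$ form a level set of $f[l{:}c]$. These sets intersect for different members, so they carry a common outcome $o_K$. Different classes have different outcomes because $f[l{:}c]$ includes profiles at which the chair and another member vote in any given class. Finally, suppose $g(x)=K$ and no member votes in $K$. Then the members do not all vote in one class, so one of them has a constant line through $x$ and can be moved into $K$. Thus $f(x)=o_K$. $\square$

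The converse of Proposition 2 is the main step. It rests on four lemmas, which are proved in the appendix. A slice is *dictatorial* if exactly one of its players is non-null. It is *balanced with set $D$* if, for each of its two players, $D$ is the set of ballots by which that player decides it. A balanced slice takes one and the same value whenever either ballot is in $D$, because the corresponding constant lines intersect.

**Lemma 1.** *Let $f$ be prior-free.*

*(a) A player who is null in some $v_a$ is null in $f$.*

*(b) Every slice is dictatorial or balanced.*

*(c) $f$ is symmetric iff it has no dictatorial slice.*

*(d) If $n=3$ and no player is null, then $f$ is symmetric or equivalent to some $(i\vee\mathrm{AND},Y)$.*

**Lemma 2.** *Let $f$ be prior-free and $m\in X$. Suppose the facets $f[i{:}m]$, $i\in N$, are all symmetric, and that either all or none of them are constant. Then $f$ is symmetric.*

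**Lemma 3.** *Let $f$ be prior-free and rich, with $n\ge4$ and no null player. If all facets are dichotomous, then $f$ is symmetric, and each non-constant facet $f[l{:}c]$ is equivalent to some $(\mathrm{AND},Y)$ with $c\in Y$.*

**Lemma 4.** *Let $f$ be prior-free and not symmetric, with $n\ge4$ and no null player. Suppose that $f$ has a rich facet, and that every rich proper subrule is egalitarian or a chair rule. Then $f$ is a chair rule.*

**Proposition 4.** *Every prior-free rule is dichotomous, egalitarian, or a chair rule.*

*Proof.* We use induction on $n$. Adding or deleting null players affects none of the properties involved, so assume there are none. Lemma 1 settles $n\le3$. Let $n\ge4$, and let $f$ be rich and not symmetric. It has a rich facet by Lemma 3. The induction hypothesis and Lemma 4 then show that $f$ is a chair rule. $\square$

Propositions 2 and 4 together give the classification.

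**Theorem 1.** *A rule with a finite ballot set is prior-free if and only if it is dichotomous, egalitarian, or a chair rule.*

We apply it to two standard models. A *ternary voting game* is a monotonic rule with ballots no $<$ abstain $<$ yes and outcomes $0<1$.

**Corollary 1.** *A ternary voting game is prior-free if and only if abstention always counts as "no", or always counts as "yes", or the outcome is invariant under permutations of the non-null players.*

*Proof.* The listed games are dichotomous or egalitarian. Conversely, a chair rule has at least three outcomes. If $f$ is dichotomous and not egalitarian, two of the ballots are interchangeable by Proposition 3(a). They cannot be "yes" and "no", since monotonicity would make $f$ constant.

Now let $f$ be egalitarian and non-constant, and delete its null players. Take a line with constant value 1 and a permutation of the players. Raise the line's assigned ballots to "yes" one at a time. All resulting lines are constant, and so are their permuted versions. Consecutive permuted lines lie in a balanced slice, so they have the same value, and the last has value 1. Hence lines with constant value 1 are permuted into such lines. A profile containing a "no" has outcome 1 iff that player's line is constantly 1. So $f$ is invariant under permutations on these profiles and, dually, on those containing a "yes". The only other profile is unanimous abstention. $\square$

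Next, let ballots be the strict rankings of a finite set $A$. A rule is *unanimous* if it selects the top alternative whenever all rankings coincide. It is *neutral* if it commutes with relabelings of the alternatives.

**Corollary 2.** *Let $|A|\ge3$. A neutral and unanimous rule is prior-free if and only if it is egalitarian or has the following form: it selects the common top choice of a fixed set of at least three members if they have one, and otherwise the top choice of a fixed further player.*

*Proof.* The rule described is a chair rule. Conversely, unanimity forces the classes of a chair rule to be the sets of rankings with a common top, and that top to be the outcome of the class.

Suppose $f$ is dichotomous and not egalitarian. By Proposition 3(a) and unanimity, $f\equiv(u,Y)$ where $Y$ consists of the rankings with some top $o$. Neutrality gives $f\equiv(u,Y')$ for the set $Y'$ of rankings with another top. But a dichotomous rule with two or more non-null players determines $\{Y,\overline Y\}$, by fact (D) in the appendix. Since $|A|\geq 3$, we have $Y'\notin\{Y,\overline Y\}$, a contradiction. $\square$

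With the rules identified, we can ask the question of Kurz and Napel (2018) for the whole class.

**Theorem 2.** *Fix $N$ and $X$, and let $p$ be any distribution on $X^N$. Then $\varphi^p(f)=\varphi(f)$ for all prior-free rules $f$ if and only if the distribution of a coalition's tally depends only on the coalition's size.*

*Proof.* Suppose the condition holds. Then the symmetrization of $p$ has the same tally distributions as $p$. By (2), it suffices to show that these distributions determine $d_p$. This is immediate for egalitarian rules. For $(u,Y)$, they give the probability that all of $S$ vote in $Y$ for each $S$, and hence the distribution of $\{i:x_i\in Y\}$. For a chair rule, let $q(S)$ be the probability that all of $S$ vote in one class. Ignoring null players, $d_p(T)=q(T)$ for the set $T$ of members, and $d_p(S\cup\{j\})=1-q(S)+q(S\cup\{j\})$ for $\varnothing\ne S\subsetneq T$. The other values of $d_p$ do not depend on $p$.

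For the converse, let $1\le s<n$ and assume the condition for coalitions of size less than $s$. Take a coalition $T$ and a tally $M$, both of size $s+1$. The rule that reports whether $T$ has tally $M$ is egalitarian. Apply (1) on player set $T$ to any $i,k\in T$. All terms but one vanish, so $d_p(T\setminus\{i\})=d_p(T\setminus\{k\})$. Thus the tallies of these two coalitions are contained in $M$ with equal probability.

Put $Q_S=\mathbb E_p\prod_{l\in S}t_{x_l}$, with an indeterminate $t_a$ for each ballot. As $M$ varies, we have shown that every coefficient of

$$
\Big(\sum_{a\in X}t_a\Big)\big(Q_{T\setminus\{i\}}-Q_{T\setminus\{k\}}\big)
$$

vanishes. So $Q_{T\setminus\{i\}}=Q_{T\setminus\{k\}}$. Any two coalitions of size $s$ are connected by such exchanges. $\square$

For two ballots this condition is exchangeability, which Kurz and Napel derive from simple games alone. For three ballots it is weaker: let two players cast $(a,b)$, $(b,c)$, or $(c,a)$ with equal probability.

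Theorem 1 does not classify the rules whose pivot probabilities are independent of the prior merely before the first vote. That weaker property places no restriction at all on subrules. To see this, take any rule $f$ with $n$ players, fix ballots $a\ne b$, and seat $2n+3$ players in a circle. At most one arc of $n+3$ players casts $b,a,\dots,a,b$. If there is one, apply $f$ to the other players in clockwise order. Otherwise select a fixed outcome. Rotational symmetry gives everybody equal power under every exchangeable prior, and yet $f$ is a subrule.

The usual classes of rules, such as simple games and ternary voting games together with the constants, are closed under taking subrules. By Theorem 1, the three families form the largest class of this kind on which roll call power is the same for all exchangeable priors. On any other rule, some stage of the roll call requires a further assumption about how players vote.

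## Appendix

We use three elementary facts throughout.

**(D)** Let $(u,Y)$ have at least two non-null players. Then it has a non-constant balanced slice, since otherwise all second differences of $u$ would vanish and $u$ would be additive. Each such slice has set $Y$ or $\overline Y$. So the *dichotomy* $\{Y,\overline Y\}$ is determined by the rule, and it is shared by all subrules with at least two non-null players. We call $Y$ and $\overline Y$ its *sides*. A balanced slice is dichotomous iff its set is non-empty.

**(C3)** Consider a chair rule without null players. By (C2), $f[j{:}c]$ has a balanced slice with set $\overline K$ for every class $K\ne[c]$, so it is rich by (D). Thus the rich facets are exactly those of the chair. By (C1) and (C2), no facet is constant or has a null player, and every facet $f[i{:}c]$ can be decided by one further ballot $c$.

**(P)** In an egalitarian rule or a chair rule, a non-null player stays non-null in every non-constant facet in which that player is open.

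### Proof of Lemma 1

(a) A non-null player has a non-constant line and is pivotal when called last at a profile on this line. So the player's power is positive under the uniform prior, and hence in every $v_a$.

(b) For two players, (1) reads $\varphi_1(v_a)-\varphi_2(v_a)=v_a(\{1\})-v_a(\{2\})$. This is independent of $a$. The slice is balanced if it equals $0$ and dictatorial if it equals $\pm1$.

(c) Slices of symmetric rules are balanced. Conversely, suppose all slices are balanced. Let $g$ be a subrule with $i$ and $k$ open, and let $g[i{:}b]$ have the constant value $o$. Every $\{i,k\}$-slice of $g$ has $b$ in its set, so $g[k{:}b]$ has the constant value $o$ too. Hence transferring a ballot to an open player does not affect whether a stage decides $f$. Such transfers connect all incomplete stages with the same tally.

(d) No $v_a$ has a null player. So each $v_a$ is symmetric, or it equals $i\vee\mathrm{AND}$ or its dual for some $i$, in which case $\varphi_i=2/3$. If all $v_a$ are symmetric, each slice gives its two players equal power, and (c) applies.

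Otherwise all $v_a$ are of the second kind, with the same $i$. Let $k,l$ be the other players and $Y=\{a:v_a=i\vee\mathrm{AND}\}$. For $b\notin Y$, player $i$ is a dictator in $v_b/k$ and $v_b/l$, and hence in $f[k{:}b]$ and $f[l{:}b]$. For $a\in Y$, the slices $f[k{:}a]$ and $f[l{:}a]$ are balanced. Their sets contain $Y$ because $i$ decides $f$ with any ballot in $Y$. They contain no $b\notin Y$ because $i$'s lines in $f[l{:}b]$ and $f[k{:}b]$ are non-constant. This determines all lines. Since $l$ is non-null, $\varnothing\neq Y\ne X$, and $f\equiv(i\vee\mathrm{AND},Y)$. $\square$

### Proof of Lemma 2

We use induction on $n$. The case $n\le2$ follows from Lemma 1. For $n\ge3$, the hypothesis makes $v_m$ symmetric, so all players have equal power in $f$. It suffices to show that every facet $f[l{:}e]$ inherits the hypothesis, because then no slice is dictatorial. The rules $f[l{:}e,i{:}m]$ are certainly symmetric.

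Suppose that $f[l{:}e,i{:}m]$ is constant while $f[l{:}e,k{:}m]$ is not. By symmetry of $f[i{:}m]$ and $f[k{:}m]$, this holds for every $l\ne i,k$. In the game of $f[l{:}e]$ for ballot $m$, player $i$ is a passer and $k$ is not. Since $f[l{:}e]$ is prior-free, $\varphi_i(v_e/l)>\varphi_k(v_e/l)$. In particular $k$ is no passer in $v_e/l$, so $v_e(\{k\})=0$. Comparing coefficients in (1) gives

$$
(n-1)\big[\varphi_i(v_e)-\varphi_k(v_e)\big]=v_e(\{i\})-v_e(\{k\})+\sum_{l\ne i,k}\big[\varphi_i(v_e/l)-\varphi_k(v_e/l)\big].
$$

The right-hand side is positive, which contradicts equal power. $\square$

### Proof of Lemma 3

Every non-constant balanced slice lies in a facet and therefore has a dichotomy.

*Case 1: at most one dichotomy occurs.* Call it $\{Y,\overline Y\}$, choosing it arbitrarily if none occurs. Whether a line is constant then depends only on the sides of its assigned ballots. Mark the edge $(S,S\cup\{i\})$ of $2^N$ if $i$'s line is non-constant when, among the others, exactly $S$ votes in $Y$. By Lemma 1(b), the two upward paths around any square contain equally many marked edges. So the number $h(S)$ of marked edges on an upward path from $\varnothing$ to $S$ does not depend on the path.

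If $h(N)\le1$, then $f\equiv(h,Y)$, contrary to richness. Since all facets are dichotomous, $h(N\setminus\{i\})\le1$ and $h(N)-h(\{i\})\le1$ for all $i$. Hence $h(N)=2$, and $h(S)=1$ for all $S\ne\varnothing,N$. So a line is non-constant iff all its assigned ballots are on one side, and the assertion follows.

*Case 2: at least two dichotomies occur.* For each such dichotomy $\Pi$, let $C_l(\Pi)$ be the set of ballots $c$ for which $f[l{:}c]$ contains a slice with dichotomy $\Pi$. Such a slice also lies in a facet of another player, within which $c$ can be replaced by any ballot on the same side. So $C_l(\Pi)$ is a union of sides of $\Pi$.

Suppose $C_l(\Pi)=\varnothing$. In any facet with dichotomy $\Pi$, fixing $l$'s ballot then leaves at most one non-null player. By monotonicity of its game, the facet has exactly two non-null players. Take a slice with dichotomy $\Pi$ and two players $k,k'$ who are not open in it. Then $k'$ is null in the facet of $k$ that contains the slice. So every facet of $k'$ contains a slice with dichotomy $\Pi$ on the same two open players, and $k$ is null in all these facets. This makes $k$ null in $f$, a contradiction.

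For $\Pi\ne\Pi'$, the sets $C_l(\Pi)$ and $C_l(\Pi')$ are disjoint by (D). Two different dichotomies have at most one pair of disjoint sides. Therefore $C_l(\Pi)$ is one side $Y$ of $\Pi$, the same for all $l$.

For $c\in Y$ write $f[l{:}c]\equiv(u,Y)$. A ballot outside $Y$ by any player leaves at most one non-null player in this facet. If $u\ne\mathrm{AND}$, every minimal winning coalition omits a player and must therefore be a singleton. There are at least two of them, and both remain non-null when a third player votes outside $Y$. This is impossible, so $u=\mathrm{AND}$. Lemma 2 now shows that $f$ is symmetric. Consequently every non-constant facet has a dichotomy and is of the form just described. $\square$

### Proof of Lemma 4

The proof consists of six claims. By Lemma 1(a), no game $v_a$ of $f$ has a null player.

**Claim 1.** *No rich facet has a null player.*

*Proof.* Suppose $k$ is null in the rich facet $G=f[j{:}a]$, and put $R=N\setminus\{j,k\}$. For $l\in R$, call $f[l{:}c]$ *active* if $k$ is non-null in it. By (P),

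$$
f[l{:}c]\text{ is active and rich}\quad\Longrightarrow\quad G[l{:}c]\text{ is constant.} \tag{3}
$$

Every $l\in R$ has an active facet, so by (3) not all $G[l{:}c]$ are rich. Hence $l$ is neither null nor a chair in $G$. Deleting $k$ from $G$ therefore leaves a rich symmetric rule $G_0$ on $R$. Call a ballot *absorbing* if it decides $G_0$ on its own. Not all ballots are absorbing, since $G_0$ depends on more than one player.

Choose a losing coalition $S$ of $v_a$ such that $S\cup\{k\}$ wins. Player $k$ is non-null once all of $S$ have cast $a$, so $j\notin S$. Also $S\ne\varnothing$, because $f[k{:}a]$ contains $G_0$. Fix $l\in S$. Then $F=f[l{:}a]$ is active.

Each $H_b=f[k{:}b]$ has the facet $H_b[j{:}a]=G_0$. So either $j$ is null in $H_b$, or $H_b$ is symmetric, or $H_b$ is a chair rule with chair $j$. The first alternative cannot hold for all $b$.

Suppose some $H_b$ is symmetric. Then $F[k{:}b]=H_b[l{:}a]$ is a copy of $G_0$, so $F$ is rich and has no null player. By (3), $a$ is absorbing and $F[j{:}a]$ is constant. So $F$ is no chair rule and must be symmetric. Take $l'\in R\setminus\{l\}$. Then $F[l'{:}b]$ is a copy of $G_0$ in which $k$ is open. Thus $f[l'{:}b]$ is active and rich, and $b$ is absorbing.

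Now take a non-absorbing ballot $c$ and let $E=F[l'{:}c]$. This rule is symmetric, and $E[k{:}b]$ is a copy of the non-constant rule $G_0[l'{:}c]$. So $f[l'{:}c]$ is active, and it is dichotomous by (3). A single $a$ decides $E$, so $E\equiv(\mathrm{OR},Y)$ for some $Y$. One ballot $b$ does not decide $E$, but two do. Hence $E$ has exactly two players, and so does $G_0$. But then $G_0$ is balanced with $a$ in its set, contrary to richness.

It remains to consider the case that no $H_b$ is symmetric. Some $H_b$ is then a chair rule, so $a$ is absorbing by (C2). Choose $m$ such that $k$ is non-null in $G'=f[j{:}m]$. Every $G'[k{:}b]=H_b[j{:}m]$ is rich and has no null player. It is decided by a single $a$ if $j$ is null in $H_b$, and by a single $m$ otherwise. In particular, $G'$ is rich and has no null player.

If $G'$ is symmetric, every $G'[l{:}c]$ is rich with $k$ non-null, and (3) makes all ballots absorbing. If $G'$ is a chair rule, its chair is $k$, and by (C2) each of its classes contains $a$ or $m$. Both are impossible. $\square$

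**Claim 2.** *Every rich facet is symmetric.*

*Proof.* Otherwise, by Claim 1, some $G=f[j{:}a]$ is a chair rule without null players, and $n\ge5$. Let $k$ be its chair. For $m\notin[a]$, the facet $f[k{:}m]$ is rich. Its facet $f[k{:}m,j{:}a]$ cannot be decided by one further $a$. So $f[k{:}m]$ is no chair rule, by (C3), and is symmetric.

Take a class $K\ne[a]$, a ballot $e\in K$, and a member $l$. The rule $f[l{:}e,j{:}a]\equiv(k\vee\mathrm{AND},K)$ is not symmetric and cannot be decided by one further $a$. So $f[l{:}e]$ is neither symmetric nor a chair rule. By Claim 1 it is dichotomous, with dichotomy $\{K,\overline K\}$.

Choose $m\notin K\cup[a]$. Then $f[l{:}e,k{:}m]$ is symmetric and becomes equivalent to $(\mathrm{AND},K)$ when $j$ casts $a$. Only sides matter within $f[l{:}e]$. So for any other member $l'$ and any $e'\notin K$,

$$
f[l{:}e,\ l'{:}e',\ k{:}a]\equiv(\mathrm{AND},K).
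$$

Take $e'$ in a class $K'\ne K,[a]$ and exchange the roles of $(l,e)$ and $(l',e')$. The same subrule is then equivalent to $(\mathrm{AND},K')$. It has $n-3\ge2$ players, which contradicts (D). $\square$

From now on, let $G=f[j{:}a]$ be an arbitrary rich facet and $T=N\setminus\{j\}$. The rules $G[l{:}c]$, $l\in T$, are copies of one symmetric rule $G_c$. Note that

$$
f[l{:}c]\text{ is symmetric}\quad\Longrightarrow\quad f[l{:}c,\ l'{:}a]\text{ is a copy of }G_c\text{ for all }l'\neq l. \tag{4}
$$

**Claim 3.** *A single $a$ decides $G$. Each $G_c$ is constant or equivalent to some $(\mathrm{OR},Y_c)$ with $a\in Y_c$.*

*Proof.* If some $G_c$ were rich, all $f[l{:}c]$ with $l\in T$ would be symmetric. By (4), all $f[i{:}a]$ would be rich and hence symmetric, and Lemma 2 would make $f$ symmetric. So each $G_c$ is dichotomous, and it suffices to prove that $G_a$ is constant.

Suppose it is not. Then no $f[i{:}a]$ is constant. If $v_a$ were symmetric, these facets would all be symmetric, whether rich or dichotomous, and Lemma 2 would apply again. So $v_a$ is not symmetric. It follows that $v_a/j\ne\mathrm{AND}$, for otherwise $v_a=\mathrm{AND}$ because $j$ is non-null. Lemma 3, applied to $G$, now rules out $n\ge5$. Hence $n=4$, and $v_a/j$ is the majority game on $T$, say $T=\{1,2,3\}$.

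Let $D_c$ be the set of the balanced slice $G_c$, and put $Y=D_a$. Then $a\in Y\ne X$, and $c'\in D_c$ iff $c\in D_{c'}$. Since $j$ is non-null, not all pairs in $T$ win in $v_a$. If some pair wins, then some player is in exactly one winning pair. If none wins, then $T$ loses because $v_a$ is not symmetric. After renumbering, the minimal winning coalitions of $v_a/1$ are therefore

$$
\text{(i) }\{2\},\{3,j\}\qquad\text{or}\qquad\text{(ii) }\{2,j\},\{3,j\}.
$$

Thus $F=f[1{:}a]$ is not symmetric, and $F\equiv(v_a/1,Y)$.

Whenever $F[l{:}c]$ is non-constant and balanced for some $l\in\{2,3\}$, we have $D_c\in\{Y,\overline Y,X\}$. This follows from (D) if $f[l{:}c]$ is dichotomous and from (4) if it is symmetric. For $c\notin Y$ the observation applies with $l=2$, and $a\notin D_c$ gives $D_c=\overline Y$. Consequently $a\in D_c\subseteq Y$ for every $c\in Y$.

Let $c\in Y$. In case (i) the observation applies with $l=3$ and gives $D_c=Y$. In case (ii), $F\equiv(j\vee\mathrm{AND},\overline Y)$, and $F[2{:}c]$ has dictator $j$. The facet $f[2{:}c]$ contains this slice and the non-constant slice $G_c$. By Lemma 1(d), it is equivalent to $(j\vee\mathrm{AND},\overline{D_c})$. Proposition 3(a) shows that both $\overline Y$ and $\overline{D_c}$ are level sets of $F[2{:}c]$ as a function of $x_j$. They intersect, so again $D_c=Y$.

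Thus $G$ is equivalent to the majority game with "yes" side $Y$, contrary to richness. $\square$

Put $Y_c=X$ if $G_c$ is constant, and call $c$ *live* otherwise. Ballot $a$ is not live. Two ballots $c,c'$ decide $G$ iff $c'\in Y_c$. So

$$
c'\in Y_c\iff c\in Y_{c'}. \tag{5}
$$

If $n\ge5$ and $c'\notin Y_c$, the common subrule of $G_c$ and $G_{c'}$ is non-constant and has at least two players. Comparing the single ballots that decide it gives

$$
n\ge5\text{ and }c'\notin Y_c\quad\Longrightarrow\quad Y_{c'}=Y_c\text{ and }c\notin Y_c. \tag{6}
$$

Live ballots exist, and they do not all have the same set $Y_c=Y$. Otherwise (5) would make $\overline Y$ the set of live ballots, and $G\equiv(\mathrm{OR},Y)$.

**Claim 4.** *If $c$ is live and $l\in T$, then $f[l{:}c]$ is dichotomous.*

*Proof.* Suppose $f[l{:}c]$ is rich. By Claim 3 a single $c$ decides it, so $c\in Y_c$. Then $n=4$ by (6).

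Consider any non-constant line $f[i_1{:}b_1,\ i_2{:}b_2,\ i_3{:}b_3]$ for which $f[i_1{:}b_1]$ and $f[i_2{:}b_2]$ are rich. The three slices containing the line are non-constant and balanced. Let $D_{rs}$ be the set of $f[i_r{:}b_r,\ i_s{:}b_s]$. Claim 3 gives $b_1\in D_{12}\cap D_{13}$ and $b_2\in D_{12}\cap D_{23}$. The line is constant on each of the three sets and hence on their union. So $D_{13}\cup D_{23}\ne X$. Moreover $b_2\notin D_{13}$, because the line is non-constant. Thus $D_{13}$ and $D_{23}$ are neither equal nor complementary, and $f[i_3{:}b_3]$ is rich by (D).

Now transfer one of the three ballots to the open player. The new line still lies in two of the rich facets, and it is non-constant because they are symmetric. So its third facet is rich as well. Starting from a non-constant line of $f[j{:}a,l{:}c]$, such transfers can give $a$ to any player. Hence all $f[i{:}a]$ are rich, and Claim 2 and Lemma 2 make $f$ symmetric, a contradiction. $\square$

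**Claim 5.** *The sets $K_c=\overline{Y_c}$, for live $c$, partition the live ballots into at least two classes. Moreover $c\in K_c$ and $f[l{:}c]\equiv(j\vee\mathrm{AND},K_c)$ for all $l\in T$.*

*Proof.* Let $c$ be live and $l\in T$. By Claims 3 and 4, $f[l{:}c]\equiv(u,Y_c)$, where $j$ loses alone in $u$ but wins with any other player. Take any live $c'$ with $Y_{c'}\ne Y_c$. Both sets contain $a$, so they define different dichotomies. By (D), for each $l'\in T\setminus\{l\}$ the common subrule $f[l{:}c,l'{:}c']$ has at most one non-null player.

If $c'\in Y_c$, the game of this subrule is $u/l'$, in which $j$ wins alone. So either $l'$ is a passer of $u$, or $j$ is a dictator in $u/l'$ and hence a vetoer of $u$. If $c'\notin Y_c$, then $n=4$ by (6), and the third player of $T$ must be a passer of $u$. Letting $l'$ vary, we find that exactly one of the following holds:

- $j$ is a vetoer of $u$, and $c'\in Y_c$;
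- all players in $T\setminus\{l\}$ are passers, so $j$ is null in $u$.

Player $j$ is non-null in the common subrule exactly in the first case. So $(l,c)$ and $(l',c')$ are in the same case whenever $l\ne l'$ and $Y_c\ne Y_{c'}$. Since $|T|\ge3$, all pairs $(l,c)$ with $c$ live are in the same case.

In the second case $j$ would be null in $v_c/l$ for all $l\in T$. Also $v_c(\{j\})\le v_c(\{j,l\})=v_c(\{l\})=0$. So $j$ would be null in $v_c$, which is impossible.

Hence the first case always holds, and passing to the dual gives $f[l{:}c]\equiv(j\vee\mathrm{AND},K_c)$. Any $c'\in K_c$ is live by (5). It must satisfy $Y_{c'}=Y_c$, since the first case would otherwise give $c'\in Y_c$. Using (5) again, $c\in K_{c'}=K_c$. $\square$

**Claim 6.** *Let $K_0$ be the set of ballots that are not live. Then $f[l{:}e]\equiv(j\vee\mathrm{AND},K_0)$ for all $e\in K_0$ and $l\in T$.*

*Proof.* Let $c$ be live. By Claim 5, $f[j{:}c,l{:}c']$ is non-constant for a live $c'$ in another class, so $v_c(\{j\})=0$. Claim 5 thus shows that $v_c$ is the apex game, and $\varphi_j(f)=(n-2)/n$.

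Let $e\in K_0$ and $l\in T$. For every live $c$ and every $l'\in T\setminus\{l\}$, Claim 5 makes $j$ the only non-null player of $f[l{:}e,l'{:}c]$. So $f[l{:}e]$ is not symmetric. It is therefore equivalent to some $(u,Z)$, where we choose $Z$ to exclude a given live ballot. A coalition that does not contain $T\setminus\{l\}$ then wins in $u$ iff it contains $j$. Hence $u$ is $j$'s dictatorship or $j\vee\mathrm{AND}$.

If it were a dictatorship for every $l\in T$, we would have $\varphi_j(v_e)\ge(n-1)/n$. So $f[l{:}e]\equiv(j\vee\mathrm{AND},Z)$ for some $l$ and $Z$. This $Z$ contains no live ballot, since those leave $j$ as a dictator. It contains $a$, since $G_e$ is constant.

For $e'\in Z$ and $l'\in T\setminus\{l\}$ we have $f[l{:}e,l'{:}e']\equiv(j\vee\mathrm{AND},Z)$. So $f[l'{:}e']$ is no dictatorship, and it must be equivalent to $(j\vee\mathrm{AND},Z')$ with $e\in Z'=Z$. Repeating this step gives $f[i{:}e']\equiv(j\vee\mathrm{AND},Z)$ for all $i\in T$ and $e'\in Z$. Taking $e'=a$ shows that $Z$ does not depend on $e$. As $e\in Z\subseteq K_0$ for every $e\in K_0$, we conclude that $Z=K_0$. $\square$

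Claims 5 and 6 partition $X$ into at least three classes such that $f[l{:}c]\equiv(j\vee\mathrm{AND},[c])$ for all $l\in T$ and $c\in X$. Every line of $f$ lies in such a facet. By (C1), $f$ is equivalent to the chair rule with these classes and chair $j$. Proposition 3(b) completes the proof. $\square$

## References

Felsenthal, D. S. and M. Machover (1996). Alternative forms of the Shapley value and the Shapley-Shubik index. *Public Choice* 87(3-4), 315–318.

Felsenthal, D. S. and M. Machover (1997). Ternary voting games. *International Journal of Game Theory* 26(3), 335–351.

Freixas, J. (2005). The Shapley-Shubik power index for games with several levels of approval in the input and output. *Decision Support Systems* 39(2), 185–195.

Friedman, J. and C. Parker (2018). The conditional Shapley-Shubik measure for ternary voting games. *Games and Economic Behavior* 108, 379–390.

Hu, X. (2006). An asymmetric Shapley–Shubik power index. *International Journal of Game Theory* 34(2), 229–240.

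Kurz, S. (2016). Generalized roll-call model for the Shapley-Shubik index. arXiv preprint 1602.04331.

Kurz, S., I. Moyouwou, and H. Touyem (2019). An axiomatization of the Shapley-Shubik index for interval decisions. arXiv preprint 1907.01323.

Kurz, S. and S. Napel (2018). The roll call interpretation of the Shapley value. *Economics Letters* 173, 108–112. arXiv preprint 1808.02696.

Mann, I. and L. S. Shapley (1964). The a priori voting strength of the Electoral College. In M. Shubik (Ed.), *Game Theory and Related Approaches to Social Behavior*, pp. 151–164. Huntington, NY: Robert E. Krieger Publishing.

Shapley, L. S. (1953). A value for $n$-person games. In H. W. Kuhn and A. W. Tucker (Eds.), *Contributions to the Theory of Games*, Volume II, pp. 307–317. Princeton, NJ: Princeton University Press.

Shapley, L. S. and M. Shubik (1954). A method for evaluating the distribution of power in a committee system. *American Political Science Review* 48(3), 787–792.
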